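# Online learning with adversarial noise in side observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy side-observation model of Kocák, Neu and Valko, the losses and the weighted observation graphs are adversarial, but the noise has mean zero. We ask what side observations are worth when the noise is adversarial too. We determine the minimax regret for every weighted directed graph on $N$ nodes and every horizon $T$, up to a factor $O(\log N)$. For large $T$ the rate is $\sqrt{\kappa T}$, where the *contrast number* $\kappa$ measures how much the weights entering a node differ from one another. If all edges of an undirected graph have weight $1/2$, then $\kappa$ has the order of the larger of its independence number and its *clique* number. Erasing edges can therefore improve the dependence on $N$ exponentially. The upper bounds are attained by a parameter-free algorithm. The lower bound needs only one sensor with a constant offset.

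## 1 Introduction

Feedback graphs (Mannor and Shamir, 2011; Alon et al., 2013) describe online learning problems in which playing one action reveals the losses of some others. Kocák, Neu and Valko (2016) let these side observations be imperfect. In their model, playing $j$ produces the reading
$$s_{j,i}\,\ell_i+(1-s_{j,i})\,\xi_i$$
for each action $i$, where $\ell_i$ is the loss, $\xi_i$ is noise, and $s_{j,i}\in[0,1]$ is an edge weight. Their algorithm Exp3-WIX has regret $\widetilde O(\sqrt{\alpha^*T})$. Here $\alpha^*=\min_\varepsilon\alpha(\varepsilon)/\varepsilon^2$ is the effective independence number, and $\alpha(\varepsilon)$ is the independence number of the graph of arcs of weight at least $\varepsilon$.

The only statistical assumption in that model is that the noise is independent and centered. Their motivating example, steering a solar panel with the help of light sensors, shows how it can fail. Glare, dirt and miscalibration do not average out. We therefore let the environment choose the noise, just as it chooses the losses.

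It may seem that an imperfect reading is then useless for detecting small differences in loss. However, the noise is fixed before the learner acts, and the action decides how much noise enters each reading. A randomizing learner samples a reading at several noise levels and can extrapolate to level zero. This works to the extent that the levels *differ*.

Our main result shows that this extrapolation is optimal on every graph and at every horizon, up to $O(\log N)$. The table lists some consequences, omitting logarithmic factors. Under centered noise, all four graphs have regret $\widetilde O(\sqrt T)$.

| Observation graph | Minimax regret under adversarial noise |
|---|---|
| Complete graph, weights $1/2$ | $\min\{T,\sqrt{NT}\}$ |
| The same, with a random half of the edges erased | $\sqrt T$ |
| Grid in $[0,1]^2$, weights $1/(1+\text{distance}^2)$ | $\sqrt T$ |
| The same, with off-diagonal weights halved | $\min\{T^{2/3},N^{1/3}\sqrt T\}$ |

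Earlier models of imperfect observations use Gaussian noise (Wu et al., 2015), random bit flips (Resler and Mansour, 2019) or random erasures (Esposito et al., 2022). For binary weights, where the noise plays no role, Kocák and Carpentier (2023) found the minimax regret at every horizon up to polylogarithmic factors. Our lower bound borrows their device of making all actions outside a candidate set expensive. Cancelling an action-independent confounder by randomization is the idea of action centering (Greenewald et al., 2017; Krishnamurthy et al., 2018), developed for bandits with a fixed linear treatment effect. Extrapolating to zero noise is classical in statistics (Cook and Stefanski, 1994).

For a fixed graph, our game is also an instance of linear partial monitoring. General theories bound the regret of such games through information ratios, decision-estimation coefficients or alignment constants (Lattimore and György, 2021; Foster et al., 2022; Di Gennaro et al., 2025). They do not identify the relevant property of the graph. To our knowledge, adversarial noise on weighted observation graphs has not been studied before.

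## 2 Background

There are $N\ge2$ actions, also called arms. A weighted graph has weights $s_{j,i}\in[0,1]$ with $s_{i,i}=1$. We call $u_{j,i}=1-s_{j,i}$ the *noise level* of the arc $j\to i$, and we omit time indices on weights. Round $t$ proceeds as follows.

1. Knowing the past, the environment chooses losses $\ell_t\in[0,1]^N$, noise $\xi_t\in[-1,1]^N$ and a graph $G_t$, possibly at random.
2. The learner draws an arm $I_t$ and suffers $\ell_{t,I_t}$.
3. The learner sees $G_t$ and, for every $i$, the reading
$$c_{t,i}=\ell_{t,i}+u_{I_t,i}\,(\xi_{t,i}-\ell_{t,i})\in[-1,1].\tag{1}$$

The regret is
$$R_T=\max_i\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$
We write $R_T^*(G)$ for the minimax regret when every $G_t$ equals a known graph $G$.

This is the protocol of Kocák et al. (2016) without the distributional assumption on $\xi_t$. If the noise is bounded by a known $R>1$, dividing the readings by $R$ gives the same upper bounds multiplied by $R$. Throughout, $L=\max\{2,\log N\}$ and $\beta=1/L$.

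## 3 Algorithms and main result

Our guarantees depend on the following graph property.

**Definition 1.** The *contrast* of arm $i$ under a distribution $p$ on $[N]$ is
$$q_i(p)=\min_{\theta\in\mathbb R}\sum_jp_j(1-\theta u_{j,i})^2=\frac{\operatorname{Var}_{J\sim p}(u_{J,i})}{\mathbb E_{J\sim p}[u_{J,i}^2]},$$
where $0/0=1$. The *contrast number* of $G$ is
$$\kappa(G)=\max_p\frac1{\sum_ip_iq_i(p)}.$$

The minimum is attained at $\theta_i=\mathbb E[u_{J,i}]/\mathbb E[u_{J,i}^2]$, with $\theta_i=0$ if the denominator vanishes. By Cauchy–Schwarz, $0\le1-q_i(p)\le\mathbb P(u_{J,i}>0)$. Hence $q_i$ is continuous even where the denominator vanishes, and the maximum exists. Since $p_i\le q_i(p)\le1$, we have $1\le\kappa\le N$.

### 3.1 A naïve approach: trusting the weights

Exp3-WIX runs exponential weights on the estimates
$$\frac{s_{I_t,i}\,c_{t,i}}{\sum_jp_{t,j}s_{j,i}^2+\gamma_t},\qquad\gamma_t\ge0.$$
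It can suffer linear regret here, whatever its tuning. Take two arms joined in both directions with weight $1/2$, and let $\ell_t=(0,1/4)$ and $\xi_t=(1,-1)$.

If arm 1 is played, its estimate is zero and that of arm 2 is negative. If arm 2 is played, both numerators are $1/4$, and the denominator of arm 1 is no larger than that of arm 2 as long as $p_{t,1}\le p_{t,2}$. By induction, $p_{t,2}\ge1/2$ in every round, so $R_T\ge T/8$.

### 3.2 An adaptive algorithm: FTRL-ZNE

By (1), a reading is an affine function of the noise level, with intercept $\ell_{t,i}$. For $I\sim\pi$, the least-squares multiplier $a(j)=(1-\theta_iu_{j,i})/q_i(\pi)$ satisfies
$$\mathbb E[a(I)]=1,\qquad \mathbb E[a(I)u_{I,i}]=0,\qquad \mathbb E[a(I)^2]=1/q_i(\pi).$$
Thus $a(I)c_{t,i}$ is unbiased for every value of the noise. The noisiest readings receive negative multipliers. In particular, a reading of weight zero is useful, because it measures the noise.

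Exact unbiasedness can cost too much variance. We balance the two through the usual dual problem for affine minimax estimation (Donoho, 1994). For $\gamma>0$, define
$$g_i(x,b;\pi,\gamma)=x-\frac1{4\gamma}\sum_j\pi_j(x-bu_{j,i})^2,\qquad \phi_i(\pi,\gamma)=\max_{x,b\in[-1,1]}g_i(x,b;\pi,\gamma).$$
The value $\phi_i$ is convex in $\pi$ and nondecreasing in $\gamma$. The sum in $g_i$ is at least $x^2q_i(\pi)$, so
$$0\le\phi_i(\pi,\gamma)\le\min\{1,\gamma/q_i(\pi)\}.\tag{2}$$
Given a maximizer $(x,b)$, our loss estimate is
$$\widehat\ell_i=\operatorname{clip}_{1/(2\gamma)}\!\left(\frac{x-bu_{I,i}}{2\gamma}\,c_i\right)-2\phi_i(\pi,\gamma),\tag{3}$$
where $\operatorname{clip}_M$ is the projection onto $[-M,M]$.

We feed these estimates to follow-the-regularized-leader with the Tsallis regularizer
$$\psi(p)=\frac{N^\beta-\sum_ip_i^{1-\beta}}{\beta(1-\beta)},$$
which satisfies $0\le\psi\le4L$ on the simplex. Such regularizers were used for feedback graphs by Zimmert and Lattimore (2019) and Eldowa et al. (2023). Step 2 below is a form of exploration by optimization (Lattimore and Szepesvári, 2020), and step 4 follows AdaHedge (de Rooij et al., 2014).

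> **Algorithm 1: FTRL with Zero-Noise Extrapolation (FTRL-ZNE).** Set $\eta_1=1/4$. In round $t$:
>
> 1. Let $p_t$ minimize $\langle p,\sum_{\tau<t}\widehat\ell_\tau\rangle+\psi(p)/\eta_t$ over the simplex. Put $\gamma_{t,i}=\eta_tp_{t,i}^\beta$.
> 2. For $\nu\in\mathbb R_+^N$ of total mass $|\nu|\le1/2$, write
> $$\pi^\nu=(1-|\nu|)p_t+\nu,\qquad Q_t(\nu)=|\nu|+\sum_ip_{t,i}\,\phi_i(\pi^\nu,\gamma_{t,i}).$$
> If $G_t$ is known in advance, let $\nu_t$ minimize $Q_t(\nu)$. Otherwise let $\nu_t=0$.
> 3. Play $I_t\sim\pi^{\nu_t}$. After seeing the feedback, compute each $\widehat\ell_{t,i}$ by (3) with $(\pi,\gamma)=(\pi^{\nu_t},\gamma_{t,i})$.
> 4. Put $Q_t=Q_t(\nu_t)$ and $1/\eta_{t+1}=1/\eta_t+Q_t/L$.

All the optimization problems here are convex. The algorithm needs neither $T$ nor any graph parameter.

**Theorem 1.** *Even if each graph is revealed only after the learner acts, FTRL-ZNE satisfies*
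$$R_T\le105\,L\;\mathbb E\sqrt{\sum_{t=1}^T\kappa(G_t)}.$$

### 3.3 The minimax regret

At short horizons, it can pay to play a bad arm just to create contrast. The next definition accounts for this.

**Definition 2.** A gap $\delta\in(0,1]$ is *concealable for $T$ rounds* if there are a distribution $p$ and a vector $b\in[0,1]^N$ such that the numbers
$$d_j=\sum_ip_i(\delta-b_iu_{j,i})^2$$
satisfy
$$\sum_jp_jd_j\le\frac1T\qquad\text{and}\qquad\max_jd_j\le\frac1{T\delta}.\tag{4}$$
Let $\Delta_T$ be the largest such gap.

Taking $b=0$ shows that $T^{-1/2}$ is concealable, and the largest gap exists by compactness. To interpret (4), suppose an arm $i\sim p$ has advantage $\delta$, masked by an offset in its sensor. Then $d_j$ measures the information gained by playing $j$. The first condition limits what can be learned by playing the candidates. The second limits what can be learned in $T\delta$ plays of arbitrary arms.

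Let $u_{\min}$ be the smallest positive noise level of $G$, or $1$ if there is none.

**Theorem 2.** *For every weighted graph $G$ and every $T\ge1$,*
$$\frac{T\Delta_T}{30000}\le R_T^*(G)\le720\,L\,T\Delta_T.$$
*The upper bound is attained by FTRL-ZNE. The lower bound holds even if losses and noise are i.i.d. over time, all their coordinates are independent, and the noise is centered at all arms but one.*

*Moreover, $T\Delta_T\le\sqrt{\kappa T}$, with equality when $T\ge\kappa^3/u_{\min}^4$.*

Thus, on every graph, one sensor with an unknown constant offset is as harmful as adaptive adversarial noise at all sensors, up to $O(\log N)$.

## 4 The contrast number

We first relate $\kappa$ to a combinatorial quantity. Call a set $S$ *$\varepsilon$-flat* if each $i\in S$ has a number $\theta_i$ with
$$|1-\theta_iu_{j,i}|<\varepsilon\quad\text{for all }j\in S\setminus\{i\}.$$
Let $\operatorname{flat}(\varepsilon)$ be the largest size of such a set. Requiring $\theta_i=1$ for all $i$ would give $\alpha(\varepsilon)$.

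**Proposition 1.** *For every $\varepsilon\in(0,1]$,*
$$\frac1{\varepsilon^2+1/\operatorname{flat}(\varepsilon)}\le\kappa\le\frac{2\operatorname{flat}(\varepsilon)}{\varepsilon^2}.$$

*Proof.* For the lower bound, take $p$ uniform on a largest flat set.

For the upper bound, fix $p$ and its minimizers $\theta_i$. Join distinct $i$ and $j$ if $|1-\theta_iu_{j,i}|\ge\varepsilon$ or $|1-\theta_ju_{i,j}|\ge\varepsilon$. The independent sets of this graph are flat. By Motzkin and Straus (1965), an undirected graph with adjacency matrix $A$ and independence number $\alpha$ satisfies $p^\top(I+A)p\ge1/\alpha$ for every distribution $p$. Therefore
$$\sum_ip_iq_i(p)\ge\frac{\varepsilon^2}2\,p^\top(I+A)p\ge\frac{\varepsilon^2}{2\operatorname{flat}(\varepsilon)}.\qquad\square$$

For binary weights, the flat sets are exactly the independent sets, so $\alpha\le\kappa\le2\alpha$. With imperfect edges, cliques become obstacles as well.

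**Proposition 2.** *Take an undirected graph with independence number $\alpha$ and clique number $\omega$. Give its edges weight $\sigma\in(0,1)$ and its non-edges weight $0$. Then*
$$\max\{\alpha,\omega\}\le\kappa\le8\max\{\alpha,\omega\}/\sigma^2.$$

*Proof.* Cliques and independent sets are $\varepsilon$-flat for every $\varepsilon>0$. Conversely, the identity
$$\big(1-\theta(1-\sigma)\big)-(1-\sigma)(1-\theta)=\sigma$$
shows that $|1-\theta(1-\sigma)|$ and $|1-\theta|$ cannot both be below $\sigma/2$. Each vertex of a $\sigma/2$-flat set is therefore adjacent to all the others or to none. Such a set is a clique or is independent. Now apply Proposition 1. $\square$

For $\sigma=1/2$, the graphs of small contrast number are thus the Ramsey graphs. A uniformly random graph has $\max\{\alpha,\omega\}=O(\log N)$ with high probability (Erdős, 1947), giving regret $O(\sqrt T\log^{3/2}N)$. On the complete graph, uniform $p$ and $b_i=2\delta$ give $d_j=\delta^2/N$. Hence $\Delta_T\ge\min\{1/2,\sqrt{N/T}\}$, and the problem is as hard as a bandit problem at every horizon.

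We next consider the geometric weights with which Kocák et al. (2016) model sensor networks. For these, the cost of adversarial noise is controlled by the dimension.

**Proposition 3.** *Let $y_1,\dots,y_N\in\mathbb R^n$ have diameter at most $\rho$, and let $s_{j,i}=1/(1+\|y_j-y_i\|^2)$. Then $\kappa\le(n+2)(1+\rho^2)^2$. The vertices of a regular simplex have $\kappa=n+1$.*

*Proof.* Fix $p$ and its minimizers $\theta_i$. We have
$$1-\theta_iu_{j,i}=\frac{M_{j,i}}{1+\|y_j-y_i\|^2},\qquad M_{j,i}=1+(1-\theta_i)\|y_j-y_i\|^2.$$
As a function of $j$, every column of $M$ is a linear combination of $1$, $\|y_j\|^2$ and the coordinates of $y_j$. So the matrix $(\sqrt{p_jp_i}\,M_{j,i})$ has rank at most $n+2$, and its trace is $1$. The standard inequality $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$ gives $\sum_{i,j}p_ip_jM_{j,i}^2\ge1/(n+2)$, which proves the bound. A regular simplex is $\varepsilon$-flat for every $\varepsilon>0$. $\square$

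Every grid in the unit square therefore has $\kappa\le36$, however fine it is. This relies on nearby sensors being nearly exact. If we halve the off-diagonal weights, they remain at least $1/6$, so $\alpha^*\le36$. Under adversarial noise, however, the rate changes.

**Proposition 4.** *On the uniform $k\times k$ grid in $[0,1]^2$, with $k\ge3$ and $N=k^2$, let $s_{j,i}=1/(2+2\|y_j-y_i\|^2)$ for $j\ne i$. Then*
$$T\Delta_T=\Theta\big(\min\{T^{2/3},N^{1/3}\sqrt T\}\big).$$

*Proof.* Fix $p$. Let $Y=y_J$ with $J\sim p$, and translate the grid so that $\mathbb EY=0$. Let $\Sigma$ be the covariance of $Y$, and put $r^2=\operatorname{tr}\Sigma$. The noise level is an increasing function of squared distance, with all difference quotients at least $1/18$. Since $q_i(p)\ge\operatorname{Var}(u_{J,i})$,
$$18^2q_i(p)\ge\operatorname{Var}\|Y-y_i\|^2=\operatorname{Var}\|Y\|^2-4\big\langle\mathbb E[\|Y\|^2Y],y_i\big\rangle+4y_i^\top\Sigma y_i.\tag{5}$$
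Averaging over $i\sim p$ gives $18^2\sum_ip_iq_i(p)\ge4\operatorname{tr}\Sigma^2\ge2r^4$.

The disc of radius $2r$ about the origin has mass at least $3/4$ and contains $O(1+Nr^2)$ grid points. Hence also $\sum_ip_iq_i(p)\ge\sum_ip_i^2=\Omega(1/(1+Nr^2))$. One of these two bounds is $\Omega(N^{-2/3})$. So $\kappa=O(N^{2/3})$ and $T\Delta_T=O(N^{1/3}\sqrt T)$.

For the uniform distribution $\bar p$, the middle term of (5) vanishes by symmetry and the first term is $\Omega(1)$. Thus $q_i(\bar p)=\Omega(1)$ for all $i$. Every pair $(p,b)$ in Definition 2 then has $\max_jd_j\ge\sum_j\bar p_jd_j=\Omega(\delta^2)$, which gives $\Delta_T=O(T^{-1/3})$.

For the lower bound, take $p$ uniform on a square block with $\lceil k^{2/3}\rceil$ points per side, and take $b_i=2\delta$. The block has at least $N^{2/3}$ points and squared diameter $O(N^{-1/3})$. For $j\ne i$, we have $|1-2u_{j,i}|\le\min\{1,\|y_j-y_i\|^2\}$. Therefore $\max_jd_j\le\delta^2$ and $\sum_jp_jd_j=O(\delta^2N^{-2/3})$. So a small constant multiple of $\min\{T^{-1/3},N^{1/3}/\sqrt T\}$ is concealable. $\square$

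## 5 Analysis

The first lemma reduces the regret to the final learning rate. It holds because $\phi_i$ controls both the bias and the variance of (3). The proof is in Appendix A.

**Lemma 1.** *FTRL-ZNE satisfies $R_T\le24L\,\mathbb E[1/\eta_{T+1}]$.*

It remains to bound the quantities $Q_t$. By (2), we always have $Q_t\le Q_t(0)\le1$.

**Lemma 2.** *In every round, $Q_t\le\eta_tL\,\kappa(G_t)$.*

*Proof.* Drop the index $t$. Order the arms so that $q_1(p)\le\dots\le q_N(p)$, and put $P_i=p_1+\dots+p_i$. Let $p'$ be $p$ conditioned on $\{1,\dots,i\}$. Since $p'\le p/P_i$, every $m\le i$ satisfies
$$q_m(p')\le q_m(p)/P_i\le q_i(p)/P_i.$$
Applying Definition 1 to $p'$ gives $q_i(p)\ge P_i/\kappa$. By (2) and $p_i\le P_i$,
$$Q(0)\le\eta\sum_i\frac{p_i^{1+\beta}}{q_i(p)}\le\eta\kappa\sum_ip_iP_i^{\beta-1}\le\eta\kappa\int_0^1y^{\beta-1}\,dy=\eta\kappa L.\qquad\square$$

For a known graph there is a sharper bound. The gap $2\Delta_T$ must violate one of the conditions in (4). If it violates the first, the learner's own distribution supplies enough contrast. If it violates the second, there is an arm worth exploring. Appendix B applies this dichotomy at every scale to prove the following.

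**Lemma 3.** *If $G_t=G$ is known in advance and $1/\eta_t\ge4T\Delta_T$, then $Q_t\le25L\Delta_T$.*

*Proof of Theorem 1.* Put $z_t=1/\eta_t\ge4$. By Lemma 2,
$$z_{t+1}^2-z_t^2=\Big(2z_t+\frac{Q_t}L\Big)\frac{Q_t}L\le\frac{3z_tQ_t}L\le3\kappa(G_t).$$
Hence $z_{T+1}^2\le16+3\sum_t\kappa(G_t)\le19\sum_t\kappa(G_t)$. Lemma 1 and $24\sqrt{19}<105$ finish the proof. $\square$

*Proof of Theorem 2.* We have $z_1=4\le4T\Delta_T$, and every increment of $z_t$ is at most $1/2$. Once $z_t\ge4T\Delta_T$, Lemma 3 bounds each increment by $25\Delta_T$. Therefore
$$z_{T+1}\le4T\Delta_T+\tfrac12+25T\Delta_T\le30T\Delta_T,$$
and Lemma 1 gives the upper bound. The lower bound is proved in Appendix C.

For the last claim, every concealable $\delta$ satisfies
$$1/T\ge\sum_jp_jd_j\ge\delta^2\sum_ip_iq_i(p)\ge\delta^2/\kappa.$$
Conversely, suppose $T\ge\kappa^3/u_{\min}^4$, and put $\delta=\sqrt{\kappa/T}\le u_{\min}^2/\kappa$. Take $p$ attaining $\kappa$. Its minimizers satisfy $0\le\theta_i\le1/u_{\min}$, so $b_i=\delta\theta_i$ lies in $[0,1]$. Then
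$$\sum_jp_jd_j=\frac{\delta^2}\kappa=\frac1T,\qquad d_j\le\frac{\delta^2}{u_{\min}^2}\le\frac\delta\kappa=\frac1{T\delta}.$$
So $\delta$ is concealable. $\square$

## 6 Conclusions and open problems

Side observations remain useful under adversarial noise, provided that their noise levels vary with the action. Theorem 2 quantifies this for every graph and horizon, within $O(\log N)$. Some gap is unavoidable in terms of $\Delta_T$ alone: full information has $T\Delta_T=\sqrt T$, but its regret is of order $\sqrt{T\log N}$ for large $T$. We leave open the exact logarithmic factor for a given graph. It also remains to determine which pairs of guarantees a single learner can achieve when it does not know whether the noise is centered.

## A Proof of Lemma 1

**The estimates.** Fix a round and an arm, and drop their indices. Condition on the past and on $(\ell_t,\xi_t,G_t)$, so that only $I\sim\pi$ is random. Let $(x,b)$ be the maximizer used in (3). Write $u=u_{I,i}$ and $a=(x-bu)/(2\gamma)$, and note that $\gamma\le1/4$.

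At this maximizer, the partial derivatives of $g$ are $1-\mathbb Ea$ and $\mathbb E[au]$. Optimality over $[-1,1]^2$ gives
$$|1-\mathbb Ea|+|\mathbb E[au]|=x(1-\mathbb Ea)+b\,\mathbb E[au]=x-2\gamma\,\mathbb Ea^2.$$
Since $\phi=x-\gamma\,\mathbb Ea^2$, we obtain
$$\phi=|1-\mathbb Ea|+|\mathbb E[au]|+\gamma\,\mathbb Ea^2.$$

By (1), $|\mathbb E[ac]-\ell|\le|1-\mathbb Ea|+2|\mathbb E[au]|$. Clipping at $1/(2\gamma)$ moves a number $y$ by at most $\gamma y^2/2$, and $|c|\le1$. So the mean of the clipped term in (3) is within $2\phi$ of $\ell$. Consequently,
$$\ell-4\phi\le\mathbb E\widehat\ell\le\ell,\qquad|\gamma\widehat\ell|\le1,\qquad\gamma\,\mathbb E\widehat\ell^{\,2}\le2\gamma\,\mathbb Ea^2+8\gamma\phi^2\le4\phi.\tag{6}$$

**Stability.** Let $B$ be the Bregman divergence of $w\mapsto-w^{1-\beta}/(\beta(1-\beta))$, a function with second derivative $w^{-1-\beta}$. Let $p>0$, $\gamma=\eta p^\beta$ and $|\gamma y|\le1$. The concave function $w\mapsto(p-w)y-B(w,p)/\eta$ on $[0,\infty)$ is maximized at
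$$w=p(1+\beta\gamma y)^{-1/\beta}\le p(1-\beta)^{-1/\beta}\le4p.$$
At this point, $B(w,p)\ge(w-p)^2/(16p^{1+\beta})$. Maximizing the resulting quadratic shows that, for all $w\ge0$,
$$(p-w)y-B(w,p)/\eta\le4p\gamma y^2.\tag{7}$$

**Summation.** Let $F_t$ be the objective in step 1 of the algorithm. Its minimizer $p_t$ has positive coordinates. Using $\psi\ge0$, $\eta_{t+1}\le\eta_t$, the optimality of $p_t$, and then (7),
$$\begin{aligned}
F_{t+1}(p_{t+1})-F_t(p_t)&\ge\langle p_{t+1},\widehat\ell_t\rangle+\frac1{\eta_t}\sum_iB(p_{t+1,i},p_{t,i})\\
&\ge\langle p_t,\widehat\ell_t\rangle-4\sum_ip_{t,i}\gamma_{t,i}\widehat\ell_{t,i}^{\,2}.
\end{aligned}$$
We have $F_1(p_1)=0$, and $F_{T+1}(p_{T+1})\le\sum_t\widehat\ell_{t,k}+4L/\eta_{T+1}$ for every arm $k$. Also, $\langle\pi^{\nu_t},\ell_t\rangle\le|\nu_t|+\langle p_t,\ell_t\rangle$.

Write $\phi_{t,i}=\phi_i(\pi^{\nu_t},\gamma_{t,i})$. Summing over $t$ and applying (6) gives
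$$R_T\le\mathbb E\Big[\frac{4L}{\eta_{T+1}}+\sum_t\Big(|\nu_t|+20\sum_ip_{t,i}\phi_{t,i}\Big)\Big]\le\mathbb E\Big[\frac{4L}{\eta_{T+1}}+20\sum_tQ_t\Big].$$
Finally, $\sum_tQ_t\le L/\eta_{T+1}$ by step 4. $\square$

## B Proof of Lemma 3

Drop the index $t$. If $\Delta_T>1/32$, the claim follows from $Q\le1$ and $L\ge2$. Otherwise put $\delta=2\Delta_T\le1/16$, which is not concealable. Since $\phi_i$ is nondecreasing in $\gamma$, we may keep $p$ fixed and assume $\eta=1/(2T\delta)$. From $T\Delta_T^2\ge1$ we get $\eta\le\delta/8$.

The function
$$\Gamma(\nu;x,b)=|\nu|+\sum_ip_i\,g_i(x_i,b_i;\pi^\nu,\gamma_i)$$
is continuous, affine in $\nu$, and concave in $(x,b)\in[-1,1]^{2N}$. Its maximum over $(x,b)$ is $Q(\nu)$. By the minimax theorem, it suffices to fix $(x,b)$ and find an admissible $\nu$ with $\Gamma\le25L\Delta_T$. Every admissible $\nu$ satisfies $\pi_j^\nu\ge p_j/2+\nu_j$.

Arms with $x_i\le\delta$ contribute at most $\delta$ in total. For the other arms, replacing a negative $b_i$ by zero cannot decrease $g_i$, so we assume $b_i\ge0$. If $p_ix_i>\delta$, keeping only the term $j=i$ gives
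$$g_i\le x_i-\frac{p_ix_i^2}{8\eta}\le0.$$
The remaining arms are partitioned into the sets
$$S_k=\{i:\ 2^k\delta<x_i\le2^{k+1}\delta,\ \ p_ix_i\le\delta\},\qquad k\ge0.$$
On $S_k$ we have $p_i\le2^{-k}$, and hence $\gamma_i\le\eta2^{-k\beta}$.

Fix a nonempty $S_k$. Let $m$ be its mass under $p$, and let $p'$ be $p$ conditioned on it. Put $b_i'=b_i\delta/x_i\in[0,1]$ on $S_k$ and $b_i'=0$ elsewhere. Let $d_j$ be the numbers in Definition 2 for $(\delta,p',b')$. On $S_k$,
$$(x_i-b_iu_{j,i})^2\ge4^k(\delta-b_i'u_{j,i})^2.$$
Therefore
$$\sum_{i\in S_k}p_ig_i\le2^{k+1}\delta m-\frac\delta2\,2^{k\beta}\,4^km\cdot T\sum_j\pi_j^\nu d_j.\tag{8}$$
Starting from $\nu=0$, we handle each $k$ according to which condition in (4) fails.

- **Suppose $\sum_jp_j'd_j>1/T$.** Then $T\sum_j\pi_j^\nu d_j\ge m/2$ for every admissible $\nu$. With $y=2^km$, the right side of (8) is at most $2\delta y-\delta2^{k\beta}y^2/4\le4\delta2^{-k\beta}$.
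- **Otherwise, $d_j>1/(T\delta)$ for some $j$.** Add $4\delta2^{-k}$ to $\nu_j$. Then $T\pi_j^\nu d_j\ge4\cdot2^{-k}$, so the right side of (8) is at most zero.

The final vector has $|\nu|\le8\delta\le1/2$. It is therefore admissible, and all the bounds above hold for it simultaneously. Since $1-2^{-\beta}\ge\beta/2$,
$$\Gamma\le8\delta+\delta+\frac{4\delta}{1-2^{-\beta}}\le(9+8L)\delta\le25L\Delta_T.\qquad\square$$

## C Proof of the lower bound in Theorem 2

Write $\Delta=\Delta_T$.

**The candidate arms.** We first find a set $S$, a distribution $\mu$ on $S$ with $\max_i\mu_i\le1/2$, and $b\in[0,1]^N$ such that
$$\bar d_j:=\sum_i\mu_i(\Delta-b_iu_{j,i})^2\le\begin{cases}8/T,&j\in S,\\ 2/(T\Delta),&j\notin S.\end{cases}\tag{9}$$
If $T\Delta^2<8$, take $S=[N]$, uniform $\mu$ and $b=0$.

Otherwise take $(p,b)$ from Definition 2, and let $S=\{j:d_j\le2/T\}$. Markov's inequality gives $p(S)\ge1/2$. Let $\mu$ be $p$ conditioned on $S$. Then $\mu\le2p$, which gives (9). For $j\in S$, we have $p_j\Delta^2\le d_j\le2/T$, so $p_j\le1/4$ and $\mu_j\le1/2$.

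**The environments.** Let all $Z_{t,j}$ and $Z'_{t,j}$ be independent, with density $f(z)=12(1-8|z|)^2$ on $[-1/8,1/8]$. Environment $0$ uses
$$\ell_{t,j}=\tfrac12+\tfrac14\mathbb 1\{j\notin S\}+Z_{t,j},\qquad\xi_{t,j}=Z'_{t,j}.$$
Put $\lambda=1/1200$. For $i\in S$, environment $i$ subtracts $\lambda\Delta$ from $\ell_{t,i}$ and adds $\lambda(b_i-\Delta)$ to $\xi_{t,i}$. All losses and noise values stay in range.

Given the past and $I_t=j$, the readings are independent. Environments $0$ and $i$ differ only in that reading $i$ is shifted by $-\lambda(\Delta-b_iu_{j,i})$.

The function $\sqrt f$ is absolutely continuous on $\mathbb R$, with $\int((\sqrt f)')^2=192$. Hence
$$\int\big(\sqrt{f(z+v)}-\sqrt{f(z)}\big)^2\,dz\le192v^2.$$
The random part of a reading is $sZ+(1-s)Z'$, and one of its two coefficients is at least $1/2$. Adding an independent variable does not increase Hellinger distance. So the conditional densities $f_0$ and $f_i$ of $c_{t,i}$ in the two environments satisfy
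$$h_{t,i}:=\int(\sqrt{f_i}-\sqrt{f_0})^2\le768\lambda^2(\Delta-b_iu_{I_t,i})^2.$$

Fix a learner, and put $H_i=\mathbb E_0\sum_th_{t,i}$. If its regret in environment $0$ exceeds $T\Delta$, we are done. Otherwise it plays outside $S$ at most $4T\Delta$ times in expectation. By (9), $\mathbb E_0\sum_t\bar d_{I_t}\le16$, and so
$$\sum_i\mu_iH_i\le16\cdot768\lambda^2<\frac1{88}.\tag{10}$$

**Change of measure.** We claim that every event $A$ determined by the actions and readings satisfies
$$\mathbb P_i(A)\ge e^{-1}\big(\mathbb P_0(A)-22H_i\big).\tag{11}$$
Let $r_t=f_i(c_{t,i})/f_0(c_{t,i})$ and $Y_t=\sqrt{r_t}-1$. Under $\mathbb P_0$, given the past and $I_t$, the variable $Y_t$ has mean $-h_{t,i}/2$ and second moment at most $h_{t,i}$. Define
$$M=\sum_t(Y_t+h_{t,i}/2),\qquad V=\sum_t(Y_t^2+h_{t,i}/2).$$
The sum $M$ has martingale increments, so $\mathbb E_0M^2\le H_i$. Also $\mathbb E_0V\le3H_i/2$. By the inequalities of Chebyshev and Markov, $M\ge-1/4$ and $V\le1/4$ both hold except with probability at most $16H_i+6H_i$.

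When they hold, every $|Y_t|\le1/2$. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we get
$$\log\prod_tr_t\ge2\sum_t(Y_t-Y_t^2)=2(M-V)\ge-1.$$
Since $\mathbb P_i(A)\ge\mathbb E_0[\mathbb 1_A\prod_tr_t]$, this proves (11).

**The regret.** Let $A_i$ be the event that arm $i$ is played at most $T/2$ times. At most one of these events fails, and $\max_i\mu_i\le1/2$. Hence $\sum_i\mu_i\mathbb P_0(A_i)\ge1/2$. By (10) and (11), some $i\in S$ has $\mathbb P_i(A_i)\ge1/(4e)$.

In environment $i$, the mean loss of every other arm exceeds that of arm $i$ by at least $\lambda\Delta$. The regret there is therefore at least
$$\lambda\Delta\cdot\frac T2\cdot\frac1{4e}\ge\frac{T\Delta}{30000}.\qquad\square$$
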